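\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\gain}{\tilde{\Delta}^{\ast}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{{\LARGE \textbf{Convergence of Distributed Boosting in Multi-agent Optimization: A Short Proof and a Necessary Correction}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Welikala and Cassandras for multi-agent systems whose agents switch independently between normal and \emph{boosted} gradients. Their variable step size makes the sum of all local objectives non-decreasing. This reduces the proof to one inequality and one telescoping sum, treats both modes at once, and removes their assumption on the accumulated effect of an agent's neighbors. The statement itself needs a correction: it asks only that certain weights be positive, whereas the last step of its proof needs them to be bounded away from zero. We refute the uncorrected statement with two agents, prove the corrected one, and show that no weaker condition on the weights suffices for general boosted gradients.
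\end{abstract}

\section{Introduction}

In a cooperative multi-agent system, a group of \textit{agents} tries to maximize a shared objective while each agent sees only its neighbors. If the objective is non-convex, gradient ascent may stall at a poor local optimum. A \textit{boosting function} restarts the motion by giving a stalled agent a different direction to follow for a while. A convergence analysis of such a method has to allow for three features: (i) the agents move simultaneously, (ii) each move affects several local objectives, and (iii) neighbors may be following different kinds of directions.

\subsection{Literature Review}

Boosting functions were introduced for coverage control in \cite{Sun2014}. Welikala and Cassandras \cite{WC} developed a general distributed boosting scheme, together with a variable step size and a convergence theorem. We know of no other approach to proving that theorem. All statement numbers and comments below refer to the arXiv text \cite{WC}. We have not compared the conference and journal versions \cite{WCacc,WCtac}, whose hypotheses may differ.

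The tools used here come from other parts of optimization. Separable quadratic bounds for sums of local functions underlie parallel coordinate descent \cite{RT,NC}. The closest result is the distributed descent lemma of Necoara and Clipici \cite[Lemma 2.1]{NC}. Our inequality \eqref{Eq:Key} is that lemma written for maximization, and we derive it in full. Telescoping a guaranteed improvement along general directions is the classical argument of Zoutendijk \cite[Theorem 3.2]{NW}, which likewise needs a uniform non-degeneracy condition to yield stationarity.

\subsection{Background work}

The main result of \cite{WC} is its Theorem 2, which contains its Theorem 1 as the case without boosting. It asserts that the direction followed by each agent tends to zero. The proof tracks a \textit{neighborhood objective} for each agent. The increment of this function is bounded below by the agent's own gain plus a remainder of unknown sign. The remainder is assumed to have non-negative sums over suitable time windows. The time axis is then cut into blocks, two different inequalities are applied within each block, and the blocks are reassembled. The construction is set up a second time for boosting agents.

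\subsection{Contributions}

We observe that the step sizes of \cite{WC} maximize, along the agents' directions, exactly the separable bound of \cite{NC} for the sum of \emph{all} local objectives. For this sum there is no remainder. The window assumption, the block decomposition and the distinction between modes therefore all disappear.

We also correct the statement. Read literally, Theorems 1 and 2 of \cite{WC} are false, so they cannot be proved in that form. Their proofs end by inferring $d_k\rightarrow0$ from $\sum_k\Psi_k\Vert d_k\Vert^2<\infty$ and $\Psi_k>0$. We obtain this summability with no added hypothesis, and the full conclusion when $\inf_k\Psi_k>0$. We then show that Theorem 2 of \cite{WC} fails for \emph{every} positive weight sequence with infimum zero. Thus, our proof covers all weight sequences for which that theorem is true.

\subsection{Organization}

Section \ref{Sec:Problem} describes the iteration. Section \ref{Sec:Convergence} proves the theorem and compares the argument with the earlier one. Section \ref{Sec:Necessity}, which the proof does not use, justifies the correction. Section \ref{Sec:Conclusion} concludes.

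\section{Problem formulation}\label{Sec:Problem}

The setting is that of \cite{WC}. The agents $\V=\{1,\ldots,N\}$ are the vertices of a fixed undirected graph. The \textit{closed neighborhood} $\bar{B}_i$ consists of $i$ and its neighbors, so that
\begin{equation}\label{Eq:Symmetry}
i\in\bar{B}_j\iff j\in\bar{B}_i.
\end{equation}
Agent $i$ controls $s_i\in\R^m$, and $\s=[s_1,\ldots,s_N]$. The agents seek to maximize a global objective $H(\s)$ by means of \textit{local objectives} $H_j(\s)$, where $H_j$ depends only on the states $s_i$ with $i\in\bar{B}_j$. At update instant $k=0,1,\ldots$, we write
\[
d_{ij,k}=\frac{\partial H_j(\s_k)}{\partial s_i},\qquad d_{i,k}=d_{ii,k}.
\]
As in the two theorems of \cite{WC}, the updates involve no projection onto a feasible set.

\subsection{Normal and boosting modes}

At each instant, agent $i$ follows the direction
\[
p_{i,k}=\begin{cases}
d_{i,k} & \mbox{in normal mode},\\
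\hat{d}_{i,k} & \mbox{in boosting mode},
\end{cases}
\]
where $\hat{d}_{i,k}\in\R^m$ is its \textit{boosted gradient}. We allow any rule for producing $\hat{d}_{i,k}$ and any rule for switching modes. The state update is
\begin{equation}\label{Eq:Update}
s_{i,k+1}=s_{i,k}+u_{i,k},\qquad u_{i,k}=\beta_{i,k}\,p_{i,k}.
\end{equation}

\subsection{The variable step size}

Let $K_{1j}$ be a Lipschitz constant of $\nabla H_j$, and define
\[
K_i=\sum_{j\in\bar{B}_i}K_{1j}>0,\qquad g_{i,k}=\sum_{j\in\bar{B}_i}d_{ij,k}.
\]
Every agent uses the step size proposed in \cite{WC},
\begin{equation}\label{Eq:Step}
\beta_{i,k}=\frac{p_{i,k}^Tg_{i,k}}{K_i\Vert p_{i,k}\Vert^2},
\end{equation}
with $\beta_{i,k}=0$ if $p_{i,k}=0$. This choice gives $g_{i,k}^Tu_{i,k}=K_i\Vert u_{i,k}\Vert^2$. Hence, the \textit{gain} $\gain_{i,k}$ of \cite{WC} satisfies
\begin{equation}\label{Eq:Gain}
\gain_{i,k}\triangleq g_{i,k}^Tu_{i,k}-\frac{K_i}{2}\Vert u_{i,k}\Vert^2=\frac{K_i}{2}\Vert u_{i,k}\Vert^2\geq0.
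\end{equation}

\subsection{Convergence criteria}

Three criteria are required in \cite{WC}: (i) $d_{i,k}\rightarrow0$ for a normal agent with no boosting agent within two hops, (ii) $d_{i,k}\rightarrow0$ for a normal agent with such a boosting agent, and (iii) $\hat{d}_{i,k}\rightarrow0$ for a boosting agent. All three are cases of
\begin{equation}\label{Eq:Criterion}
\lim_{k\rightarrow\infty}p_{i,k}=0.
\end{equation}

\section{Convergence analysis through the sum of local objectives}\label{Sec:Convergence}

We use two assumptions. The first corresponds to Assumption 1 of \cite{WC}.

\begin{assumption}\label{As:Smooth}
For each $j\in\V$, the function $H_j$ is differentiable, $\nabla H_j$ is $K_{1j}$-Lipschitz, and $0\leq H_j\leq H_{UB}<\infty$.
\end{assumption}

The second is needed only for the agent $i$ whose convergence is in question.

\begin{assumption}\label{As:Weights}
There are weights $\Psi_{i,k}>0$ such that
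\begin{enumerate}
\item[(a)] $\Psi_{i,k}\Vert p_{i,k}\Vert^2\leq\gain_{i,k}$ for all $k$,
\item[(b)] $\epsilon_i\triangleq\inf_k\Psi_{i,k}>0$.
\end{enumerate}
\end{assumption}

Part (a) is one of the two inequalities in Assumptions 4 and 5 of \cite{WC}. It is stated there for $\gain_{i,k}>0$, and this positivity is both a constraint in the problem defining their step size and used at every $k$ in their proof. Part (b) is the correction.

\subsection{Convergence for agents in either mode}

\begin{theorem}\label{Th:Main}
Under Assumption \ref{As:Smooth}, for any modes and any boosted gradients, the iteration \eqref{Eq:Update}--\eqref{Eq:Step} satisfies
\begin{equation}\label{Eq:Total}
\sum_{k=0}^{\infty}\sum_{i\in\V}\gain_{i,k}\leq NH_{UB}.
\end{equation}
If agent $i$ satisfies Assumption \ref{As:Weights}(a), then $\sum_k\Psi_{i,k}\Vert p_{i,k}\Vert^2\leq NH_{UB}$. If it also satisfies Assumption \ref{As:Weights}(b), then the convergence criterion \eqref{Eq:Criterion} holds.
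\end{theorem}

\emph{Proof: } If $\nabla f$ is $L$-Lipschitz, then $\nabla f(x+ty)^Ty\geq\nabla f(x)^Ty-tL\Vert y\Vert^2$ for $t\in[0,1]$. Integrating over $t$ gives the standard bound
\[
f(x+y)-f(x)\geq\nabla f(x)^Ty-\frac{L}{2}\Vert y\Vert^2.
\]
Let $W=\sum_{j\in\V}H_j$. Apply the bound to each $H_j$, as a function of the states in $\bar{B}_j$, and exchange the order of summation using \eqref{Eq:Symmetry}:
\begin{align}
&W(\s_{k+1})-W(\s_k)\nonumber\\
&\quad\geq\sum_{j\in\V}\sum_{i\in\bar{B}_j}\Big[d_{ij,k}^Tu_{i,k}-\frac{K_{1j}}{2}\Vert u_{i,k}\Vert^2\Big]\nonumber\\
&\quad=\sum_{i\in\V}\Big[g_{i,k}^Tu_{i,k}-\frac{K_i}{2}\Vert u_{i,k}\Vert^2\Big]=\sum_{i\in\V}\gain_{i,k}.\label{Eq:Key}
\end{align}
The gains are non-negative by \eqref{Eq:Gain}, and $0\leq W\leq NH_{UB}$, so summing over $k$ gives \eqref{Eq:Total}. Part (a) now gives $\sum_k\Psi_{i,k}\Vert p_{i,k}\Vert^2\leq NH_{UB}$. With part (b), $\sum_k\Vert p_{i,k}\Vert^2\leq NH_{UB}/\epsilon_i$, and hence $p_{i,k}\rightarrow0$. \hfill$\blacksquare$

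\begin{remark}
No agent has to evaluate $W$, and $W$ need not equal $H$. The algorithm is unchanged and remains distributed.
\end{remark}

\subsection{Discussion}

\subsubsection{Hypotheses that are no longer needed}\label{SubSubSec:Old}
Let $\Delta_{ij,k}$ denote the bracketed term in the second line of \eqref{Eq:Key}. The proof in \cite{WC} works with $\tilde{H}_i=\sum_{j\in\bar{B}_i}H_j$, for which the standard bound gives
\begin{equation}\label{Eq:Local}
\tilde{H}_i(\s_{k+1})-\tilde{H}_i(\s_k)\geq\gain_{i,k}+Q_{i,k},
\end{equation}
with the remainder
\[
Q_{i,k}=\sum_{j\in\bar{B}_i}\ \sum_{l\in\bar{B}_j\setminus\{i\}}\Delta_{lj,k}.
\]
The hypotheses of \cite{WC} are our Assumptions \ref{As:Smooth} and \ref{As:Weights}(a), the availability of the neighbors' data to each agent (so that \eqref{Eq:Step} can be computed), and the following two conditions.
\begin{enumerate}
\item[(Q1)] For each $k$ there is a $T\in\{0,\ldots,k\}$ with $\tilde{Q}_{i,k}\triangleq\sum_{n=k-T}^{k}Q_{i,n}\geq0$.
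\item[(Q2)] $\Psi_{i,k}\Vert p_{i,k}\Vert^2\leq\gain_{i,k}+\tilde{Q}_{i,k}$ whenever the right-hand side is positive.
\end{enumerate}
Condition (Q1) is their Assumption 3, and (Q2) is the other inequality in their Assumptions 4 and 5. Theorem \ref{Th:Main} uses neither. An exchange of indices does appear in \cite[Lemma 3]{WC}, where it verifies (Q1) for complete graphs. In that case $\tilde{H}_i=W$. Using $W$ from the outset makes the exchange valid on every graph.

\subsubsection{A local version}
An intermediate estimate in \cite{WC} has the constant $|\bar{B}_i|H_{UB}$ in place of $NH_{UB}$. If (Q1) is granted, this too follows without a block decomposition. Put $S_n=\sum_{k<n}Q_{i,k}$. Condition (Q1) says that each $S_{k+1}$ is at least some earlier $S_{k-T}$, so $S_n\geq S_0=0$ by induction. Summing \eqref{Eq:Local} then gives $\sum_k\gain_{i,k}\leq|\bar{B}_i|H_{UB}$, and \eqref{Eq:Criterion} follows from Assumption \ref{As:Weights} as before. This version requires only agent $i$ to use \eqref{Eq:Step}.

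\subsubsection{Checking the weights}
By \eqref{Eq:Gain}, $\gain_{i,k}=\frac{1}{2}K_i\beta_{i,k}^2\Vert p_{i,k}\Vert^2$. Assumption \ref{As:Weights} therefore holds exactly when $|\beta_{i,k}|$ is bounded away from zero over the instants with $p_{i,k}\neq0$. A sufficient condition is that, for some fixed $\rho\in[0,1)$ and all $k$,
\[
|p_{i,k}^T(g_{i,k}-p_{i,k})|\leq\rho\Vert p_{i,k}\Vert^2,
\]
since then $\beta_{i,k}\geq(1-\rho)/K_i$ at those instants. This is a uniform form of the condition used for projections in \cite[Lemma 6]{WC}.

\subsubsection{Time spent before a mode terminates}
An implementation ends a mode once $\Vert p_{i,k}\Vert\leq\delta$ for a tolerance $\delta>0$. By the last line of the proof, this test fails at no more than $NH_{UB}/(\epsilon_i\delta^2)$ instants over the whole run, however often the agents switch modes.

\subsection{An example beyond the earlier hypotheses}

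Consider the path $1$--$2$--$3$ with $m=1$, all agents in normal mode, and
\[
H_1=1,\quad H_2=1-\cos s_3,\quad H=H_3=2+2\cos s_3.
\]
Take $K_{11}=K_{12}=1$, $K_{13}=2$ and $s_{3,0}=\pi/2$. Agents 1 and 2 have zero local gradients and never move. For agent 3, we have $d_{3,k}=-2\sin s_{3,k}$, $g_{3,k}=-\sin s_{3,k}$ and $K_3=3$. Thus $\beta_{3,k}=1/6$ and $s_{3,k+1}=s_{3,k}-\frac{1}{3}\sin s_{3,k}$, which stays in $(0,\pi/2]$.

Assumption \ref{As:Weights} holds for every agent with $\Psi_{i,k}=1/24$, so Theorem \ref{Th:Main} applies. However,
\[
Q_{1,k}=\Delta_{32,k}=-\tfrac{7}{18}\sin^2s_{3,k}<0
\]
for all $k$, so (Q1) fails for every window.

\section{Necessity of the lower bound on the weights}\label{Sec:Necessity}

This section shows that Assumption \ref{As:Weights}(b) can be neither dropped nor replaced by a weaker condition on the weights alone.

\subsection{A counterexample in normal mode}

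\begin{proposition}\label{Pr:Counter}
There is a two-agent problem, run entirely in normal mode, in which all gains are positive and Assumptions \ref{As:Smooth} and \ref{As:Weights}(a), (Q1) and (Q2) hold, yet $d_{i,k}\rightarrow1$ for both agents. Hence, Theorems 1 and 2 of \cite{WC} are false as literally stated.
\end{proposition}

\emph{Proof: } Take two adjacent agents with $m=1$ and
\begin{align*}
H_1&=3+\sin s_1+\cos s_2-\sin s_2,\\
H_2&=3+\sin s_2+\cos s_1-\sin s_1.
\end{align*}
Let $H=\sin s_1+\sin s_2$. Since $H-H_i$ does not depend on $s_i$, the problem has the separable form admitted in \cite{WC}. Each $H_j$ takes values in $(0,6)$ and has a diagonal Hessian with entries of magnitude at most $\sqrt{2}$. Assumption \ref{As:Smooth} thus holds with $K_{1j}=\sqrt{2}$, and
\[
K_i=2\sqrt{2},\qquad d_{i,k}=\cos s_{i,k},\qquad g_{i,k}=-\sin s_{i,k}.
\]
Start both agents at $x_0=-\pi/4$. If both are at $x_k\in[-\pi/4,0)$, then \eqref{Eq:Update}--\eqref{Eq:Step} moves both to
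\[
x_{k+1}=x_k-\frac{\sin x_k}{2\sqrt{2}}.
\]
Since $0<-\sin x_k<-x_k$, we have $x_k<x_{k+1}<0$. The sequence therefore converges to a zero of the sine in $[-\pi/4,0]$. Hence $x_k\rightarrow0$ and $d_{i,k}\rightarrow1$.

By \eqref{Eq:Gain}, $\gain_{i,k}=\sin^2x_k/(4\sqrt{2})>0$. Assumption \ref{As:Weights}(a) holds with equality for $\Psi_{i,k}=\tan^2x_k/(4\sqrt{2})>0$. Finally, $Q_{1,k}=\gain_{2,k}>0$ and $Q_{2,k}=\gain_{1,k}>0$, which gives (Q1) and (Q2) for every choice of windows. \hfill$\blacksquare$

\begin{remark}
If the same system starts at the origin, it stays there with zero gains and $d_{i,k}=1$. So Assumption \ref{As:Weights}(a) cannot be waived at instants of zero gain either.
\end{remark}

\subsection{Counterexamples for all remaining weight sequences}

\begin{proposition}\label{Pr:Sharp}
Let $\{\Psi_k\}$ be any positive sequence with $\inf_k\Psi_k=0$. There is a one-agent problem, run in boosting mode, in which all gains are positive and Assumptions \ref{As:Smooth} and \ref{As:Weights}(a), (Q1) and (Q2) hold with these weights, yet $\hat{d}_k\not\rightarrow0$.
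\end{proposition}

\emph{Proof: } We omit the agent index. A subsequence of $\{\Psi_k\}$ tends to zero, so there is an infinite set $J$ with $\sum_{k\in J}\sqrt{2\Psi_k}\leq1/4$. Set $r_k=1$ for $k\in J$. For $k\notin J$, choose $r_k>0$ so small that the numbers $a_k=r_k\sqrt{2\Psi_k}$ satisfy $\sum_{k\geq0}a_k\leq1/2$.

Let $m=2$, $s=(x,y)$, $H=H_1=1+\sin x$ and $K_{11}=1$, and start at the origin. Suppose inductively that $0\leq x_k\leq\sum_{n<k}a_n$. Then $\cos x_k>1/2\geq a_k$, so there is a $\theta_k\in(0,\pi/2)$ with $\cos\theta_k\cos x_k=a_k$. Define
\[
\hat{d}_k=r_k(\cos\theta_k,\sin\theta_k).
\]
Since $g_k=(\cos x_k,0)$, the rule \eqref{Eq:Step} gives $u_k=a_k(\cos\theta_k,\sin\theta_k)$. Hence $x_k<x_{k+1}\leq x_k+a_k$, which continues the induction. The visited states are distinct, so $\hat{d}_k$ is a function of the current state.

By \eqref{Eq:Gain}, $\gain_k=a_k^2/2=\Psi_k\Vert\hat{d}_k\Vert^2>0$, which gives Assumption \ref{As:Weights}(a). A single agent has $Q_k=0$, so (Q1) and (Q2) hold as well. However, $\Vert\hat{d}_k\Vert=1$ for all $k\in J$. \hfill$\blacksquare$

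Together, Theorem \ref{Th:Main} and Proposition \ref{Pr:Sharp} show that a positive weight sequence guarantees the conclusion of Theorem 2 of \cite{WC} if and only if it is bounded away from zero.

\section{Conclusion}\label{Sec:Conclusion}

Under the step size of Welikala and Cassandras, the sum of the local objectives increases at each update by at least the sum of the agents' gains. Since it is bounded, the gains are summable, on any fixed undirected graph and under any switching of modes. The normal and boosted gradients in use then tend to zero, provided the weights have a positive lower bound, and this proviso cannot be removed. Whether it holds for particular boosting function families, such as those used in coverage control, has to be checked for each family and is not settled here.

\end{document}
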